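\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\res}{\mathrm{res}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\dd}{\boldsymbol\delta}

\title{Past--future information and the cost of learning\\
a multivariable innovation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of learning a multivariable Gaussian process depends
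on the information shared by its past and future. The models are real, stable,
minimum-phase innovation models with $m$ channels, known degree $n$ and known
innovation covariance. Let $P,Q$ be the Gramians of the state matrix $A$ and of
its update $A_2=A+VW^\top$. A matrix-valued Lyapunov kernel shows that the Fisher
information matrix has determinant
$\det(PQ)^m/\det(I-A_2^\top\otimes A)^2$, apart from a parametrization factor
that equals one for full vector ARMA$(p,p)$ coefficients. For $m\ge2$ we then
find, up to constant factors, the Fisher volume of the models whose $j$th
past/future canonical mode carries at most $L_j$ nats, where
$L_1\ge\dots\ge L_n\ge1$. It is $\exp\sum_j\max(2m+1-2j,m)L_j$, multiplied by an
explicit polynomial when $m$ is odd. This volume governs the minimax regret of
sequential prediction. In particular, for $m\ge2$ and total past--future
information at most $\ell\ge n$, the regret after $N$ samples is
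$nm\log N+(2m-1)\ell$ within a constant depending only on $n$ and $m$, once $N$
exceeds a threshold that may depend on $\ell$.
\end{abstract}

\section{Introduction}\label{sec:intro}

What does it cost to learn a process whose past says a great deal about its
future? Counting parameters gives a first answer. A model with $m$ channels and
degree $n$ has $2nm$ of them, and each costs $\frac12\log N$ nats of prediction
loss over $N$ samples. This count does not distinguish nearly white noise from a
nearly deterministic process. The distinction lies in the next term, which on
compact regular families is the logarithm of the Fisher volume
\begin{equation}\label{eq:introvol}
 \int\sqrt{\det F(\vartheta)}\,d\vartheta
\end{equation}
\citep{CB94,Ri96}. We evaluate the integrand for every multivariable innovation
model. For two or more channels we also determine the size of the integral in
terms of the past/future canonical correlations.

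The starting point is the identity of De~Cock and De~Moor, which equates the
canonical correlations of a scalar process with the sines of certain principal
angles \citep{DC02,DD04}. \citet{GL26} proved it by evaluating a scalar Lyapunov
kernel twice; see also \citet{Hu26}. The identity is false for several channels,
and Gillberg and L\"ofberg ask what a matrix-valued kernel can give in its place.
For one channel, the two subspaces of the identity are the spaces of likelihood
scores of the poles and of the zeros. Read in this way, the first kernel
evaluation survives for every number of channels.

The paper makes three contributions. First, the surviving evaluation gives a
closed form for $\det F$. Second, for $m\ge2$, it leads to matching upper and
lower bounds for \eqref{eq:introvol}. A nat of information in the first, second,
third, \dots\ canonical mode adds respectively
\[
 2m-1,\quad 2m-3,\quad 2m-5,\quad\dots
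\]
nats to the logarithm of the volume, until the sequence is cut off at the value
$m$. Third, the volume is shown to determine the minimax regret up to a
constant, although the model classes are noncompact and degenerate at their
boundary.

Sections~\ref{sec:measure}--\ref{sec:kernel} prove the determinant formula.
Section~\ref{sec:law} uses the two Lyapunov equations to reduce a majorant of
\eqref{eq:introvol} to an integral over two chains of rank-one updates.
Section~\ref{sec:bounds} estimates that integral and constructs models that
attain the estimate. Sections~\ref{sec:regret}--\ref{sec:cons} treat the regret
and other consequences.

\section{Statement}\label{sec:statement}

Let $n,m\ge1$, $A\in\R^{n\times n}$ and $V,W\in\R^{n\times m}$, and put
$A_2=A+VW^\top$. Consider the stationary process
\begin{equation}\label{eq:model}
 x(k+1)=Ax(k)+V\varepsilon(k),\qquad y(k)=-W^\top x(k)+\varepsilon(k),
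\end{equation}
where the $\varepsilon(k)$ are independent $N(0,I_m)$ vectors. Any other known
nonsingular innovation covariance reduces to this one by a linear change of the
outputs. Let $\mathcal S$ be the open set of minimal triples $(A,V,W)$ for which
$A$ and $A_2$ are Schur-stable. On $\mathcal S$ the equations
\begin{equation}\label{eq:PQ}
 P=APA^\top+VV^\top,\qquad Q=A_2^\top QA_2+WW^\top
\end{equation}
have unique solutions, both positive definite. Write $\alpha_i$ and $\beta_j$ for
the eigenvalues of $A$ and $A_2$, and set
\[
 \delta_P=\prod_{i,j}(1-\alpha_i\alpha_j),\quad
 \delta_Q=\prod_{i,j}(1-\beta_i\beta_j),\quad
 \delta_R=\prod_{i,j}(1-\alpha_i\beta_j),\quad
 \res=\prod_{i,j}(\alpha_i-\beta_j).
\]
The three $\delta$'s are positive. Two triples in $\mathcal S$ give the same
process exactly when they differ by a change of state coordinates
$T\cdot(A,V,W)=(TAT^{-1},TV,T^{-\top}W)$. The quotient
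$\M=\mathcal S/GL_n(\R)$ is a manifold of dimension $2nm$ \citep{HD88}.

The transfer function is $G(z)=I-zW^\top(I-zA)^{-1}V$. For a smooth family of
triples indexed by $\vartheta\in\R^{2nm}$, the Fisher information per sample is
given by Whittle's formula \citep{Wh53},
\begin{equation}\label{eq:fisher}
 \dot\vartheta^\top F\dot\vartheta=\|G^{-1}\dot G\|_2^2 .
\end{equation}
Here $\|\cdot\|_2$ is the $H^2$ norm and a dot denotes a directional derivative.
Let $J$ be the determinant of the linear map
\begin{equation}\label{eq:J}
 \R^{n\times n}\times\R^{2nm}\ni(T,\dot\vartheta)\longmapsto
 (\dot A+TA-AT,\ \dot V+TV,\ \dot W-T^\top W).
\end{equation}

\begin{remark}[Conventions: $r_j$ and $\I_j$]
The $n$ nonzero past/future canonical correlations $r_1\ge\dots\ge r_n$ satisfy
the known relation $\{r_j^2\}=\sigma\bigl(PQ(I+PQ)^{-1}\bigr)$. Indeed, the inverse
filter started from the zero state turns the future outputs into
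$\varepsilon(k)-W^\top A_2^kx(0)$, $k\ge0$. This is the past-measurable vector
$x(0)\sim N(0,P)$, observed in white noise through a map with Gram matrix $Q$.
The information in the $j$th mode and the mutual information between past and
future are
\[
 \I_j=-\tfrac12\log(1-r_j^2),\qquad \I=\sum_j\I_j=\tfrac12\log\det(I+PQ).
\]
The constants implicit in $\lesssim$, $\asymp$ and $\propto$ depend only on $n$
and $m$.
\end{remark}

\begin{theorem}[Fisher determinant]\label{thm:det}
For all $n,m\ge1$, at every point of $\mathcal S$,
\[
 \det F=J^2\,\frac{\det(PQ)^m}{\delta_R^2}
 =\frac{J^2}{\delta_R^2}\prod_{j=1}^n\Bigl(\frac{r_j^2}{1-r_j^2}\Bigr)^m .
\]
\end{theorem}

Thus $F$ is a Riemannian metric on $\M$. Its volume, the Jeffreys measure, is
denoted by $\vol$. For $L=(L_1\ge\dots\ge L_n\ge0)$ and $\ell>0$ let
\[
 \M(L)=\{\I_j\le L_j\text{ for all }j\},\qquad \M_\ell=\{\I\le\ell\}.
\]
With $L_{n+1}=0$, define
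\[
 \kappa_j=\max(2m+1-2j,\,m),\qquad
 \Pi(L)=\begin{cases}1,&m\text{ even},\\[2pt]
 \prod_{m/2<j\le n}(1+L_j-L_{j+1}),&m\text{ odd},\end{cases}
\]
and $\Psi(L)=\Pi(L)\exp\sum_j\kappa_jL_j$.

\begin{theorem}[Volume law]\label{thm:vol}
Let $m\ge2$. For all $L_1\ge\dots\ge L_n\ge1$ and all $\ell\ge n$,
\[
 \vol\M(L)\asymp\Psi(L),\qquad \vol\M_\ell\asymp e^{(2m-1)\ell}.
\]
\end{theorem}

Let $p_s^N$ be the law of $y(1),\dots,y(N)$ under the model $s$. For
$\mathcal C\subset\M$ put
\[
 \mathsf R_N(\mathcal C)=\inf_q\ \sup_{s\in\mathcal C}\KL(p_s^N\|q),
\]
where $q$ ranges over all probability laws. By the chain rule, this is the least
worst-case expected cumulative logarithmic loss of a sequential forecaster, in
excess of the loss of one who knows the model.

\begin{theorem}[Minimax regret]\label{thm:regret}
Let $m\ge2$. There is a constant $C(n,m)$ such that, for all
$L_1\ge\dots\ge L_n\ge1$ and all $\ell\ge n$,
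\begin{align*}
 \limsup_{N\to\infty}\,\bigl|\mathsf R_N(\M(L))-nm\log N-\log\Psi(L)\bigr|&\le C(n,m),\\
 \limsup_{N\to\infty}\,\bigl|\mathsf R_N(\M_\ell)-nm\log N-(2m-1)\ell\bigr|&\le C(n,m).
\end{align*}
\end{theorem}

\section{The quotient measure and change of state coordinates}\label{sec:measure}

A change of state coordinates preserves Lebesgue measure on triples. Hence, for a
local section $s(\vartheta)$ of $\mathcal S\to\M$, the map
$(T,\vartheta)\mapsto T\cdot s(\vartheta)$ has Jacobian $|J|\,|\det T|^{-n}$. The
local expressions $d\nu=|J|\,d\vartheta$ therefore define one measure on $\M$,
characterized by
\begin{equation}\label{eq:unfold}
 \int_{\mathcal S}f\,dA\,dV\,dW
 =\int_\M\int_{GL_n}f(T\cdot s)\,\frac{dT}{|\det T|^n}\,d\nu(s),\qquad f\ge0 .
\end{equation}
Theorem~\ref{thm:det} says that
\begin{equation}\label{eq:dvol}
 d\!\vol=\det(PQ)^{m/2}\,\delta_R^{-1}\,d\nu .
\end{equation}

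Let $\St=\{[A\ V]:AA^\top+VV^\top=I\}$, with its invariant probability measure
$\omega$. The operator $S\mapsto S-ASA^\top$ on symmetric matrices has determinant
$\delta_P^{\rm s}=\prod_{i\le j}(1-\alpha_i\alpha_j)$. Define $\delta_Q^{\rm s}$ in
the same way from $A_2$.

\begin{lemma}[Input-normal coordinates]\label{lem:normal}
The measure $\nu$ is proportional to the image of $\delta_P^{\rm s}\,d\omega\,dW$
on $\mathcal S_0=\{(A,V,W)\in\mathcal S:[A\ V]\in\St\}$.
\end{lemma}

\begin{proof}
The set $\mathcal S_0$ is defined by $P=I$ and meets each $GL_n$-orbit in one
$O(n)$-orbit. Take the section $s(\vartheta)$ in $\mathcal S_0$. In \eqref{eq:J},
the skew matrices $T$ and the vectors $\dot\vartheta$ span the tangent space of
$\mathcal S_0$. Their contribution to $|J|$ is the density of surface measure
with respect to Haar measure on $O(n)$ times $d\vartheta$. The normal vectors of
$\St$ are the $S[A\ V]$ with $S$ symmetric. For symmetric $T$,
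\[
 (TA-AT)A^\top+TVV^\top=T-ATA^\top ,
\]
so the corresponding normal component has $S=T-ATA^\top$. The symmetric matrices
thus contribute the factor $\delta_P^{\rm s}$.
\end{proof}

\section{The matrix Lyapunov-kernel step}\label{sec:kernel}

Put $\mathsf c(z)=(I-zA)^{-1}V$ and $\mathsf o(z)=W^\top(I-zA_2)^{-1}$. The
relation $A_2=A+VW^\top$ gives
\begin{equation}\label{eq:inv}
 G(z)^{-1}=I+z\,\mathsf o(z)V,\qquad G(z)^{-1}W^\top(I-zA)^{-1}=\mathsf o(z).
\end{equation}
The next lemma is the classical all-pass completion; see, for example,
\citet{HOP06}.

\begin{lemma}[Matrix kernel]\label{lem:kernel}
There is a stable real $m\times m$ function $\Theta(z)=\sum_{k\ge0}\Theta_kz^k$
with
\[
 \mathsf o(z)Q^{-1}\mathsf o(\zeta)^\top=\frac{I-\Theta(z)\Theta(\zeta)^\top}{1-z\zeta},
 \qquad \det\Theta(z)=\pm\frac{\det(zI-A_2)}{\det(I-zA_2)} .
\]
\end{lemma}

\begin{proof}
Change state coordinates so that $Q=I$. By \eqref{eq:PQ} there is an orthogonal
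matrix $O=\bigl(\begin{smallmatrix}A_2&B\\W^\top&D\end{smallmatrix}\bigr)$. Let
$\Theta(z)=D+z\,\mathsf o(z)B$. Then
$[z\,\mathsf o(z)\ \ I]\,O=[\mathsf o(z)\ \ \Theta(z)]$. Multiplying by the
transpose of the same relation at $\zeta$ gives the kernel. For the second claim,
take determinants in
\[
 \begin{pmatrix}I-zA_2&-zB\\W^\top&D\end{pmatrix}O^\top
 =\begin{pmatrix}A_2^\top-zI&W\\0&I\end{pmatrix}.\qedhere
\]
\end{proof}

\begin{lemma}[Evaluation at $A$]\label{lem:eval}
For $Z_1\in\R^{m\times n}$ let $\mathbf B(Z_1)=\sum_k\Theta_k^\top Z_1A^k$. Then
\begin{equation}\label{eq:schur}
 \min_{Z_2\in\R^{n\times m}}\|Z_1\mathsf c+\mathsf oZ_2\|_2^2
 =\|\mathbf B(Z_1)\,\mathsf c\|_2^2,\qquad
 \det\mathbf B=\pm\frac{\res}{\delta_R}.
\end{equation}
Consequently the quadratic form $\|Z_1\mathsf c+\mathsf oZ_2\|_2^2$ has determinant
$\det(PQ)^m\res^2/\delta_R^2$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the block column with entries $W^\top A_2^k$, and let
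$\mathcal T=[\Theta_{k-l}]$ be lower triangular block Toeplitz. Comparing
coefficients in Lemma~\ref{lem:kernel} gives
$I-\mathcal OQ^{-1}\mathcal O^\top=\mathcal T\mathcal T^\top$. The left side
projects onto the orthogonal complement of the range of $\mathcal O$. The minimum
is therefore the squared norm of $\mathcal T^\top$ applied to the sequence
$(Z_1A^kV)_k$, and this image is $(\mathbf B(Z_1)A^kV)_k$. Triangularizing $A$ over
$\mathbb C$ makes $\mathbf B$ block triangular with diagonal blocks
$\Theta(\alpha_i)^\top$, which gives $\det\mathbf B$. Finally,
$\|\mathsf oZ_2\|_2^2=\tr Z_2^\top QZ_2$ and $\|Z\mathsf c\|_2^2=\tr ZPZ^\top$.
Since the minimum is a Schur complement, the whole form has determinant
$(\det Q)^m(\det P)^m(\det\mathbf B)^2$.
\end{proof}

For $m=1$, \eqref{eq:schur} is the relation $P-RQ^{-1}R^\top=BPB$ of \citet{GL26}.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
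Differentiating $G$ and using \eqref{eq:inv},
\[
 -z^{-1}G^{-1}\dot G=\dot W^\top\mathsf c+\mathsf o\dot V
 +z\,\mathsf o\,(\dot A+V\dot W^\top)\,\mathsf c .
\]
Suppose first that $\res\ne0$. The operator $S\mapsto SA-A_2S$ has determinant
$\res$, so $\dot A+V\dot W^\top=SA-A_2S$ for a unique $S$. Since
$z(SA-A_2S)=(I-zA_2)S-S(I-zA)$,
\[
 -z^{-1}G^{-1}\dot G=Z_1\mathsf c+\mathsf oZ_2,\qquad
 Z_1=\dot W^\top+W^\top S,\quad Z_2=\dot V-SV .
\]
The map $(\dot A,\dot V,\dot W)\mapsto(S,Z_1,Z_2)$ has determinant $\pm1/\res$ and
sends $(TA-AT,TV,-T^\top W)$ to $(T,0,0)$. Composing it with \eqref{eq:J} shows
that $\dot\vartheta\mapsto(Z_1,Z_2)$ has determinant $\pm J/\res$. The formula now
follows from \eqref{eq:fisher} and Lemma~\ref{lem:eval}, the two factors $\res^2$
cancelling.

Both sides are continuous functions of the triple and of the $2nm$ tangent
vectors. By pole placement, $\res$ is a nonzero polynomial in the triple. The
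formula therefore extends to $\res=0$.
\end{proof}

\section{The law of the canonical correlations}\label{sec:law}

Expanding the logarithms gives
\begin{equation}\label{eq:cep}
 \log\frac{\delta_R^2}{\delta_P\delta_Q}
 =\sum_{k\ge1}\frac{(\tr A^k-\tr A_2^k)^2}{k}\ge0 .
\end{equation}
Also $(\delta_P^{\rm s})^2=\delta_P\det(I-A^2)\le2^n\delta_P$, and similarly for
$A_2$. Hence \eqref{eq:dvol} implies
\begin{equation}\label{eq:mu}
 \vol\le2^n\mu,\qquad\text{where}\quad
 d\mu=\frac{\det(PQ)^{m/2}}{\delta_P^{\rm s}\,\delta_Q^{\rm s}}\,d\nu .
\end{equation}
The two denominators of $\mu$ are the Jacobians of the two Lyapunov equations.
This allows the law of the canonical correlations under $\mu$ to be computed
exactly.

For increasing vectors write $u\prec u'$ if $u_1<u_1'<u_2<\dots<u_n<u_n'$, and let
$\Delta(u)=\prod_{i<j}(u_j-u_i)$. Put
\[
 \mathsf C(u,u')=\Bigl|\det\Bigl[\frac1{u_j'-u_i}\Bigr]\Bigr|,\qquad
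 \mathsf K(u,u')=\int\prod_{t=0}^{m-1}\mathsf C(u^t,u^{t+1})^{1/2}\,du^1\cdots du^{m-1},
\]
where the integral is over the chains $u=u^0\prec u^1\prec\dots\prec u^m=u'$. The
following change of variables is classical \citep{An91,FR05}.

\begin{lemma}[Rank-one chains]\label{lem:chain}
Let $S$ be symmetric with simple spectrum $u$, and let $u'$ be the ordered
spectrum of $S+HH^\top$. Lebesgue measure on $H\in\R^{n\times m}$ has image
$(\Delta(u')/\Delta(u))^{1/2}\,\mathsf K(u,u')\,du'$.
\end{lemma}

\begin{proof}
Add one column $h$ at a time, in an eigenbasis of the current matrix. The
rank-one determinant formula gives
$h_i^2=\prod_j(u_j'-u_i)/\prod_{j\ne i}(u_j-u_i)$. This is a bijection between the
vectors $u'\succ u$ and the vectors $(h_i^2)$ with positive entries. Since
$\partial h_i^2/\partial u_j'=h_i^2/(u_j'-u_i)$, the image of $dh$ is
$\mathsf C(u,u')\prod_i|h_i|\,du'$. Cauchy's determinant formula gives
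$\prod_ih_i^2=\Delta(u')/(\Delta(u)\mathsf C(u,u'))$. The quotients of the
$\Delta$'s telescope along the chain.
\end{proof}

In input-normal coordinates define
\[
 X=Q(I+Q)^{-1},\qquad Y=A^\top XA .
\]
Let $u$ and $u'$ be the increasing spectra of $I-X$ and $I-Y$. They depend only on
the model, and $u_j=1-r_j^2=e^{-2\I_j}$.

\begin{proposition}[Exact law]\label{prop:law}
The image of $\mu$ under $(u,u')$ has density proportional to
\begin{equation}\label{eq:law}
 \mathsf K(u,u')^2\prod_{j=1}^n u_j^{-m-1/2}\,(u_j')^{(1-m)/2}
 \Bigl(\frac{1-u_j}{1-u_j'}\Bigr)^{1/2},\qquad u_1>0,\ u_n'<1 .
\end{equation}
\end{proposition}

\begin{proof}
If $E$ is a submersion into the symmetric matrices, $\dd(E)$ denotes the coarea
measure on $\{E=0\}$. Call a point \emph{separated} if $Y$ is nonsingular and has
no eigenvalue in common with $X$. Appendix~\ref{app:generic} shows that almost
every model is separated, so we restrict to such points.

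\emph{1. The second Lyapunov equation as a constraint.}
Regard $Q\succ0$ as a free variable and let $E=Q-A_2^\top QA_2-WW^\top$. The
derivative of $E$ in $Q$ has determinant $\delta_Q^{\rm s}$. By
Lemma~\ref{lem:normal},
\[
 d\mu\propto(\det Q)^{m/2}\,\dd(E)\,d\omega\,dW\,dQ .
\]
No stability constraint has to be added, because every separated solution of
$E=0$ lies in $\mathcal S_0$ (Appendix~\ref{app:generic}).

\emph{2. Completing the square.}
Let $\Omega=I+V^\top QV$ and $\widetilde W=W\Omega^{1/2}+A^\top QV\Omega^{-1/2}$.
Then
\[
 A_2^\top QA_2+WW^\top=\widetilde W\widetilde W^\top+A^\top(Q^{-1}+VV^\top)^{-1}A .
\]
On $\St$ we have $Q^{-1}+VV^\top=X^{-1}-AA^\top$, so the last term equals
$(I-Y)^{-1}-I$. Thus $E=(I-X)^{-1}-\widetilde W\widetilde W^\top-(I-Y)^{-1}$, and
$\xi=(I-X)^{1/2}\widetilde W$ is a strict contraction near $E=0$. Put
$\zeta=\xi(I-\xi^\top\xi)^{-1/2}$ and $H=(I-X)^{1/2}\zeta$. The matrix $H$ ranges
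over all of $\R^{n\times m}$, and
\[
 E=(I-X+HH^\top)^{-1}-(I-Y)^{-1}.
\]

\emph{3. Jacobians.}
Write $U=\det(I-X)$ and $U'=\det(I-Y)$. On $E=0$, both $\det\Omega$ and
$\det(I+\zeta^\top\zeta)$ equal $U'/U$. The singular values $s_i$ of $\xi$ and
$t_i$ of $\zeta$ satisfy $s_i=t_i(1+t_i^2)^{-1/2}$. Substitution in the radial
density $\prod s_i^{|n-m|}\prod_{i<j}|s_i^2-s_j^2|$ gives
$d\xi=\det(I+\zeta^\top\zeta)^{-(n+m+1)/2}d\zeta$. Therefore, on $E=0$,
\begin{gather*}
 dW=U^{-m}(U/U')^{n+(m+1)/2}\,dH,\qquad dQ=U^{-n-1}\,dX,\\
 \dd(E)=(U')^{n+1}\,\dd(X-HH^\top-A^\top XA).
\end{gather*}
Since $\det Q=\det X/U$, we obtain
\begin{equation}\label{eq:linear}
 d\mu\propto(\det X)^{m/2}\,U^{-m-1/2}(U')^{(1-m)/2}\,
 \dd(X-HH^\top-A^\top XA)\,d\omega\,dH\,dX .
\end{equation}

\emph{4. Integration.}
Fix $X$ with simple spectrum. At separated points the map
$[A\ V]\mapsto A^\top XA$ is a submersion (Appendix~\ref{app:generic}). Integration
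of $\dd$ against $\omega$ thus gives the density of $A^\top XA$, evaluated at
$X-HH^\top$. This density is invariant under orthogonal conjugation, because
$\omega$ is invariant under $A\mapsto AO$.

The matrix $V$ is an $n\times m$ corner of a Haar orthogonal matrix of order
$n+m$. Its density is proportional to $\det(I-VV^\top)^{-1/2}$ on the strict
contractions \citep[Ch.~7]{Ea89}, and $\det(I-VV^\top)=\det Y/\det X$. Moreover,
$Y$ has the spectrum of $X-(X^{1/2}V)(X^{1/2}V)^\top$. Lebesgue measure $dY$ has
image proportional to $\Delta(u')\,du'$, so by Lemma~\ref{lem:chain} the density
of $Y\succ0$ is proportional to
\[
 (\det X)^{-m/2}\Bigl(\frac{\det X}{\det Y}\Bigr)^{1/2}
 \frac{\mathsf K(u,u')}{\sqrt{\Delta(u)\Delta(u')}} .
\]
Insert this in \eqref{eq:linear}, apply Lemma~\ref{lem:chain} to $dH$, and replace
$dX$ by $\Delta(u)\,du$. All the $\Delta$'s cancel, leaving \eqref{eq:law}.
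\end{proof}

\section{Two bounds and the volume theorem}\label{sec:bounds}

Throughout this section $m\ge2$ and $p=\lfloor m/2\rfloor$.

\subsection{The upper bound}

\begin{lemma}[Unit cells]\label{lem:upper}
For integers $\lambda_1\ge\dots\ge\lambda_n\ge0$,
\[
 \vol\{\lambda_j\le\I_j<\lambda_j+1\text{ for all }j\}\lesssim\Psi(\lambda).
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:mu} and \eqref{eq:law}, and bound $1-u_j$ by one. Write
$\mathsf K^2$ as an integral over two chains with common endpoints. Restrict each
variable to one of the intervals $\mathcal J_k=(e^{-2k-2},e^{-2k}]$, $k\ge0$. The
indices of these intervals form vectors $\lambda^t,\tilde\lambda^t$,
$0\le t\le m$, with $\lambda^0=\tilde\lambda^0=\lambda$ and
$\lambda^m=\tilde\lambda^m$. In each chain
\begin{equation}\label{eq:interlace}
 \lambda_j^t\ge\lambda_j^{t+1}\ge\lambda_{j+1}^t ,
\end{equation}
where entries beyond the $n$th are zero. Write $|\lambda|=\sum_j\lambda_j$.

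\emph{1. One choice of intervals.}
Consider the operator with kernel $|v-v'|^{-1/2}$ between $L^2(\mathcal J_k)$ and
$L^2(\mathcal J_{k'})$. The second space may carry the weight $(1-v')^{-1/2}$. We
claim that its Schatten $4$-norm is $\lesssim e^{-\max(k,k')}$. If $|k-k'|\ge2$,
the kernel is $\lesssim e^{\min(k,k')}$, and the Hilbert--Schmidt norm already
obeys the bound. If $|k-k'|\le1$, then for $v',v''\in\mathcal J_{k'}$,
\[
 \int_{\mathcal J_k}|v-v'|^{-1/2}|v-v''|^{-1/2}\,dv
 \lesssim1+\bigl|\log(e^{2k}|v'-v''|)\bigr| .
\]
The fourth power of the norm is the integral of the square of the left side over
$\mathcal J_{k'}^2$. This is $\lesssim e^{-4k}$, with or without the weight.

Now use $\mathsf C(u,u')^{1/2}\le\sum_\pi\prod_i|u_i-u'_{\pi(i)}|^{-1/2}$ at each of
the $2m$ steps, and drop the interlacing constraints inside the intervals. For
each choice of permutations the integral factors over cycles of length at least
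$2m\ge4$. Each cycle gives the trace of a product of the operators above, which
by H\"older's inequality is at most the product of their $4$-norms. A step
leaving level $t$ thus contributes at most a constant times $e^{-|\lambda^t|}$.
Together with the powers in \eqref{eq:law}, the chosen intervals contribute
$\lesssim e^{\Phi}$, where
\[
 \Phi=(2m-1)|\lambda|-\sum_{t=1}^{m-1}\bigl(|\lambda^t|+|\tilde\lambda^t|\bigr)
 +(m-1)|\lambda^m| .
\]

\emph{2. The exponent.}
By \eqref{eq:interlace}, every summand in
\[
 a_t=\sum_j(\lambda_j^t-\lambda_{j+t}),\qquad b_t=\sum_j(\lambda_j^t-\lambda_j^m)
\]
is a nonnegative integer. Define $\tilde a_t,\tilde b_t$ likewise. Let
$w_t=1,\frac12,0$ for $t<m/2$, $t=m/2$, $t>m/2$, respectively, and write
\[
 |\lambda^t|=w_t\Bigl(a_t+\sum_{j>t}\lambda_j\Bigr)+(1-w_t)\bigl(b_t+|\lambda^m|\bigr).
\]
We have $2\sum_{t=1}^{m-1}(1-w_t)=m-1$ and
$2\sum_{1\le t<j}w_t=\min(2j-2,m-1)=2m-1-\kappa_j$. Hence
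\[
 \Phi=\sum_j\kappa_j\lambda_j
 -\sum_{t=1}^{m-1}\bigl[w_t(a_t+\tilde a_t)+(1-w_t)(b_t+\tilde b_t)\bigr].
\]

\emph{3. Summation.}
For fixed $\lambda$ and $\lambda^m$, the sum over each interior level of the second
chain is bounded by a product of geometric series. The same holds for the levels
$h<t<m$ of the first chain, where $h=\lceil m/2\rceil\le m-1$. Next sum over
$\lambda^m$, for fixed $\lambda^h$, using the factor $e^{-(1-w_h)b_h}$.

If $m$ is even, each remaining level $t\le h$ still has its factor
$e^{-w_ta_t}$, and the total is bounded. If $m$ is odd, level $h=p+1$ has no
factor left. By \eqref{eq:interlace} it takes
\[
 \prod_j(1+\lambda_j^p-\lambda_{j+1}^p)\le\Pi(\lambda)(1+a_p)^n
\]
values, and $(1+a_p)^ne^{-a_p}$ is summable over level $p$. In both cases the sum
of $e^\Phi$ is $\lesssim\Psi(\lambda)$.
\end{proof}

\subsection{The lower bound}

The models that attain the bound keep their poles and zeros in a fixed compact
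set. Their information comes from large gains whose input and output directions
are nearly orthogonal.

\begin{lemma}[Nearly orthogonal rows]\label{lem:rows}
Let $L_1\ge\dots\ge L_n\ge1$ and $\tau_j=e^{-L_j}$. For a suitable $C_0=C_0(m)$,
the set $\mathcal N$ of vectors $v_1,w_1,\dots,v_n,w_n\in\R^m$ with
\[
 1\le|v_i|,|w_i|\le C_0,\qquad |v_i^\top w_j|\le C_0\max(\tau_i,\tau_j)
\]
has Lebesgue measure $|\mathcal N|\gtrsim\Pi(L)\prod_j\tau_j^{\min(2j-1,m)}$.
\end{lemma}

\begin{proof}
We choose the vectors successively, along with orthonormal vectors
$e_1,f_1,e_2,f_2,\dots$

Let $j\le\min(n,p)$. Choose $v_j$ with components of modulus at most $1$ along the
earlier $e_i$ and at most $\tau_j$ along the earlier $f_i$. Let its remaining
component have norm in $[1,2]$, and call that direction $e_j$. Choose $w_j$ with
components at most $\tau_j$ along $e_1,\dots,e_j$ and at most $1$ along the earlier
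$f_i$. Its remaining component, again of norm in $[1,2]$, defines $f_j$. These
choices have measure $\asymp\tau_j^{2j-1}$.

Let $j>p$. Choose $v_j$ with a component of norm in $[1,2]$ in the span of the
$e_i$, and with components at most $\tau_j$ along the $f_i$. Choose $w_j$ with the
roles of $e$ and $f$ exchanged. The measure is $\asymp\tau_j^{2p}$. The components
chosen so far contribute $O(\tau_i+\tau_j)$ to $v_i^\top w_j$. This completes the
proof if $m$ is even or $n\le p$.

Otherwise one coordinate remains. Call its values $s_j$ for $v_j$ and $t_j$ for
$w_j$; they vanish for $j\le p$. For $j>p$ pick integers
$0\le k_j\le L_j-L_{j+1}$ and put $\sigma_j=\sum_{i\ge j}k_i$. Both $\sigma_j$ and
$L_j-\sigma_j$ are nonnegative and nonincreasing. On the box
\[
 e^{-\sigma_j-1}<s_j\le e^{-\sigma_j},\qquad 0\le t_j\le e^{\sigma_j-L_j}\qquad(j>p)
\]
we therefore have $s_it_j\le\tau_{\max(i,j)}$. These boxes are disjoint, each has
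measure $\asymp\prod_{j>p}\tau_j$, and there are $\asymp\Pi(L)$ of them.
\end{proof}

\begin{lemma}[Models with prescribed information]\label{lem:lower}
There is $C_1=C_1(n,m)$ such that, for $L_1\ge\dots\ge L_n\ge1$,
\[
 \vol\{L_j-C_1\le\I_j\le L_j\text{ for all }j\}\gtrsim\Psi(L).
\]
\end{lemma}

\begin{proof}
Let $V$ and $\widehat W$ have the rows $v_i^\top$ and $w_i^\top$ of a point of
$\mathcal N$. Fix a diagonal matrix $A^0$ with distinct entries in $(0,\frac12)$.
It forms a controllable pair with every matrix whose rows are nonzero. By
compactness there is $\eta>0$ with the following property. If $A$ and
$\widehat A$ are entrywise within $2\eta$ of $A^0$, then they are stable, and the
Gramians $P$ of $(A,V)$ and $\widehat Q$ of $(\widehat A^\top,\widehat W)$ satisfy
$P\asymp I\asymp\widehat Q$.

Let $D=K\diag(\tau_1,\dots,\tau_n)$ with a constant $K\ge C_0/\eta$. Put
$W=D^{-1}\widehat W$ and $\widehat A=D^{-1}A_2D$. Then
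\[
 \tau_i\widehat A_{ij}-\tau_jA_{ij}=v_i^\top w_j/K,\qquad Q=D^{-1}\widehat QD^{-1}.
\]
Choose $A_{ij}$ for $i\ge j$, and $\widehat A_{ij}$ for $i<j$, freely within $\eta$
of $A^0_{ij}$. Since $\tau_j$ increases with $j$, the displayed relation puts all
other entries within $2\eta$ of $A^0$. This defines a set
$\mathcal B\subset\mathcal S$ of Lebesgue measure
\[
 |\mathcal B|\asymp|\mathcal N|\prod_j\tau_j^{-m}\prod_{i<j}\frac{\tau_i}{\tau_j}.
\]
On $\mathcal B$ the $j$th largest eigenvalue of $PQ$ is comparable to
$(K\tau_j)^{-2}$, with constants independent of $K$. As $L_j\ge1$, a large fixed
$K$ gives $L_j-C_1\le\I_j\le L_j$.

Suppose that both $s$ and $T\cdot s$ lie in $\mathcal B$. Comparison of their
Gramians shows that $T$, $T^{-1}$ and $D^{-1}TD$ are bounded. Thus
$|T_{ij}|\lesssim\min(1,\tau_i/\tau_j)$, and these $T$ have Haar measure
$\lesssim\prod_{i<j}\tau_i/\tau_j$. By \eqref{eq:unfold}, the image of $\mathcal B$
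in $\M$ has $\nu$-measure $\gtrsim|\mathcal N|\prod_j\tau_j^{-m}$. On this image the
density in \eqref{eq:dvol} is $\gtrsim\prod_j\tau_j^{-m}$, since
$\delta_R\le2^{n^2}$. Lemma~\ref{lem:rows} and the identity
$2m-\min(2j-1,m)=\kappa_j$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
Lemma~\ref{lem:lower} gives both lower bounds; for $\M_\ell$ take
$L=(\ell-n+1,1,\dots,1)$. If $\lambda_j\le L_j$ for all $j$, then
$\Pi(\lambda)\le\Pi(L)\prod_j(1+L_j-\lambda_j)$. Summing Lemma~\ref{lem:upper} over
these $\lambda$ gives $\vol\M(L)\lesssim\Psi(L)$.

For $\M_\ell$, put $k=\lambda_2+\dots+\lambda_n$. Since $m\ge2$, we have
$\kappa_j\le2m-2$ for $j\ge2$, and $\Pi(\lambda)$ does not involve $\lambda_1$. Hence
\begin{equation}\label{eq:tail}
 \Psi(\lambda)\le e^{(2m-1)|\lambda|}\,(1+k)^ne^{-k}.
\end{equation}
Sum first over $\lambda_1\le\ell-k$ and then over the other entries.
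\end{proof}

\section{From volume to regret}\label{sec:regret}

The sets $\M_\ell$ contain models that are almost nonminimal, and models with
poles arbitrarily near the unit circle. The next lemma, proved in
Appendix~\ref{app:ends}, shows that these ends are negligible.

\begin{lemma}[The ends]\label{lem:ends}
Let $m\ge2$ and $\ell>0$.
\textup{(i)} The norms $\|G\|_\infty$ and $\|G^{-1}\|_\infty$ are bounded on
$\M_\ell$.
\textup{(ii)} For each $\gamma>0$ there is a compact $\mathcal K\subset\M$ such
that, for all small $\eta$, the transfer functions of $\M_\ell\setminus\mathcal K$
are covered by at most $\gamma\eta^{-2nm}$ balls of radius $\eta$ in $H^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\mathcal C$ be $\M(L)$ or $\M_\ell$. It is closed in $\M$, and $\I$ is bounded
on it. By Theorem~\ref{thm:vol}, it suffices to show that
$\mathsf R_N(\mathcal C)$ is eventually within $C(n,m)$ of
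$\log(N^{nm}\vol\mathcal C)$.

\emph{1. Divergences.}
Let $\Gamma_N(s)$ be the block Toeplitz covariance matrix of $p_s^N$, and let
$t_i$ be the eigenvalues of $\Gamma_N(s')^{-1}\Gamma_N(s)$. Then
\[
 \KL(p_s^N\|p_{s'}^N)=\tfrac12\sum_i(t_i-1-\log t_i),\qquad
 B_N(s,s'):=-\log\int\!\sqrt{p_s^Np_{s'}^N}=\tfrac12\sum_i\log\frac{1+t_i}{2\sqrt{t_i}} .
\]
Both are comparable to $\sum_i(t_i-1)^2$, with constants that depend only on a
bound for the $t_i^{\pm1}$. The squared Frobenius norm of a Toeplitz section is at
most $N$ times the squared $L^2$ norm of its symbol. So
Lemma~\ref{lem:ends}(i) gives a constant $C_{\mathcal C}$ with
\begin{equation}\label{eq:global}
 \KL(p_s^N\|p_{s'}^N)\le C_{\mathcal C}\,N\|G_s-G_{s'}\|_2^2\qquad(s,s'\in\mathcal C).
\end{equation}

Now let $\mathcal K\subset\M$ be compact, and let $\dist$ be the Fisher distance.
Whittle's formula states that
$N^{-1}\tr(\Gamma_N^{-1}\dot\Gamma_N)^2\to2\dot\vartheta^\top F\dot\vartheta$. The
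convergence is locally uniform, because the left side is locally Lipschitz in
$\vartheta$, uniformly in $N$. Expand the spectral density to first order in the
supremum norm. We obtain $\eta_{\mathcal K}>0$ such that, for large $N$ and
$s,s'\in\mathcal K$ with $\dist(s,s')\le\eta_{\mathcal K}$, all $t_i$ lie in
$[\frac12,2]$ and
\begin{equation}\label{eq:local}
 \KL(p_s^N\|p_{s'}^N)\asymp B_N(s,s')\asymp N\dist(s,s')^2
\end{equation}
with absolute constants. The pairs in $\mathcal K$ at distance at least
$\eta_{\mathcal K}$ are, by compactness, uniformly separated by finitely many
autocovariances. For them $B_N\ge c_{\mathcal K}N$ when $N$ is large.

\emph{2. Lower bound.}
Let $\pi$ be normalized volume on a compact $\mathcal K\subset\mathcal C$ with
$\vol\mathcal K\ge\frac12\vol\mathcal C$. The regret is at least the mutual
information between $s\sim\pi$ and the data $y$. Following \citet{HO97}, use
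nonnegativity of relative entropy and then Jensen's inequality:
\[
 \mathsf R_N(\mathcal C)\ge
 \mathbb E\log\frac{\sqrt{p_s^N(y)}}{\int\sqrt{p_{s'}^N(y)}\,d\pi(s')}
 \ge-\int\log\Bigl(\int e^{-B_N(s,s')}\,d\pi(s')\Bigr)d\pi(s).
\]
By Step~1 and a Gaussian integral in normal coordinates, the inner integral is
$\lesssim N^{-nm}/\vol\mathcal K$ for large $N$, uniformly in $s\in\mathcal K$.

\emph{3. Upper bound.}
Apply Lemma~\ref{lem:ends}(ii) with $\eta=(4C_{\mathcal C}N)^{-1/2}$ and
$\gamma=(4C_{\mathcal C})^{-nm}\vol\mathcal C$. Pick one model of $\mathcal C$ in each
ball that contains one. By \eqref{eq:global}, every model in
$\mathcal C\setminus\mathcal K$ is within divergence $1$ of one of these at most
$N^{nm}\vol\mathcal C$ models.

Add a maximal $N^{-1/2}$-separated subset of the compact set
$\mathcal C\cap\mathcal K$. The balls of radius $\frac12N^{-1/2}$ about its points
are disjoint and lie in a shrinking neighborhood of that set. It therefore has
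$\lesssim N^{nm}\vol\mathcal C$ points for large $N$. By \eqref{eq:local}, every
model in $\mathcal C\cap\mathcal K$ is within bounded divergence of one of them.
Take for $q$ the uniform mixture of all the selected laws. Then
$\KL(p_s^N\|q)$ exceeds the logarithm of their number by at most an absolute
constant.
\end{proof}

\section{Consequences}\label{sec:cons}

\begin{corollary}[Vector ARMA coefficients]\label{cor:varma}
Let $y(k)+\sum_{i=1}^pa_iy(k-i)=\varepsilon(k)+\sum_{i=1}^pb_i\varepsilon(k-i)$ be
stable and invertible, with $m\times m$ coefficients and McMillan degree $n=mp$.
The Fisher information matrix of the entries of the $a_i$ and $b_i$ has
determinant
\[
 \prod_{j=1}^n\Bigl(\frac{r_j^2}{1-r_j^2}\Bigr)^m\Big/\prod_{i,j}(1-\alpha_i\beta_j)^2 .
\]
\end{corollary}

\begin{proof}
Use the observer form. The first block column of $A$ is $(-a_i)$, its block
superdiagonal is $I$, and $V=(b_i-a_i)$, $W^\top=-[I\ 0\ \cdots\ 0]$. Up to sign,
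$J$ is the determinant of the map from $T$ to the variations of the fixed blocks.
These are $T_{1k}$ and $T_{i,k-1}-T_{i+1,k}+a_iT_{1k}$ for $k\ge2$, with
$T_{p+1,k}=0$. Order the blocks of $T$ downward along the diagonals that start in
the first row, and then upward along the others. The map is triangular with
diagonal entries $\pm1$, so $J^2=1$.
\end{proof}

\begin{corollary}[Proper priors]\label{cor:prior}
Let $m\ge2$. The Jeffreys measure is finite on $\{r_1\le\rho\}$ for every
$\rho<1$. For real $s_1,\dots,s_n$, the measure
$\prod_j(1-r_j^2)^{s_j/2}\,d\!\vol$ is finite on $\M$ if and only if
$\sum_{j\le k}(s_j-\kappa_j)>0$ for every $k\le n$. In particular,
$e^{-s\I}d\!\vol$ is finite exactly when $s>2m-1$.
\end{corollary}

\begin{proof}
The first assertion is contained in Theorem~\ref{thm:vol}. By
Lemma~\ref{lem:upper}, the total mass is at most a constant times
$\sum_\lambda\Pi(\lambda)\exp\sum_j(\kappa_j-s_j)\lambda_j$. This sum factors in the
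increments $\lambda_k-\lambda_{k+1}$, and it converges under the stated conditions.
If the $k$th condition fails, apply Lemma~\ref{lem:lower} with the first $k$
entries of $L$ equal to $t$ and the rest equal to $1$. A sparse sequence
$t\to\infty$ gives disjoint sets whose masses are bounded below.
\end{proof}

\begin{corollary}[One dominant mode]\label{cor:mode}
Let $m\ge2$ and $\ell\ge n$. Under the normalized Jeffreys measure on $\M_\ell$,
the probability that $\I_2+\dots+\I_n>t$ is $\lesssim e^{-t/2}$, uniformly in
$\ell$.
\end{corollary}

\begin{proof}
Sum \eqref{eq:tail} over $|\lambda|\le\ell$ with $k>t-n$, and divide by
$\vol\M_\ell$.
\end{proof}

\section{Remarks}\label{sec:remarks}

\begin{remark}[One channel and the cepstral norm]
Theorem~\ref{thm:vol} is false for $m=1$. When $m=n=1$,
Corollary~\ref{cor:varma} gives
$\sqrt{\det F}\le((1-\alpha^2)(1-\beta^2))^{-1/2}$, so all of $\M$ has volume at most
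$\pi^2$. The reason is visible in \eqref{eq:cep}, which is the squared cepstral
norm \citep{Ma00} of $\det G$. For one channel it equals $2\I$, by the
De~Cock--De~Moor identity, and \eqref{eq:mu} loses at least a factor $e^{\I}$. For
two or more channels it stays bounded on the models of Lemma~\ref{lem:lower} while
$\I$ grows. The lower bound thus depends on the failure of the scalar cepstral
identity.
\end{remark}

\begin{remark}[Relation to previous work]
For scalar ARMA models, the Fisher matrix in pole--zero coordinates is a Cauchy
matrix up to signs, and its geometry is well studied \citep{Am87,CM15}.
\citet{Ha89} developed Riemannian metrics on spaces of multivariable systems.
The closest multivariable result to Theorem~\ref{thm:det} known to us is that of
\citet{KMS05}, who study when the vector ARMA Fisher matrix is singular by means of
resultants. Theorem~\ref{thm:det} gives the value of the determinant. Its proof
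follows the idea of \citet{GL26} of evaluating the Lyapunov kernel of $A_2$ at $A$.

The leading term of the regret goes back to \citet{Ri84}, and the role of the
Fisher volume to \citet{CB94} and \citet{Ri96}. \citet{TP23} give polylogarithmic
regret bounds, with system-dependent constants, for learning a Kalman filter
under squared loss. We know of no earlier determination of the exponents
$\kappa_j$, or of the minimax dependence on past--future information, for
multivariable models.
\end{remark}

\section{Conclusion}

The first kernel evaluation behind the De~Cock--De~Moor identity holds for any
number of channels, and it computes the determinant of the Fisher information.
For two or more channels, integration of this determinant shows that one nat of
information in the $j$th canonical mode adds $\max(2m+1-2j,m)$ nats to the
asymptotic minimax regret, with a logarithmic correction when $m$ is odd.

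The degree and the innovation covariance are treated as known, and the sample
size tends to infinity with the information bounds fixed. We have not determined
how large $N$ must be in terms of those bounds, nor the constants in
Theorems~\ref{thm:vol} and~\ref{thm:regret}.

\appendix

\section{Separated points}\label{app:generic}

This appendix proves the three facts used in Proposition~\ref{prop:law}.

\emph{Almost every model is separated.}
In arbitrary coordinates, $X$ and $Y$ are similar to $PQ(I+PQ)^{-1}$ and
$PA^\top Q(I+PQ)^{-1}A$. Separation is therefore the nonvanishing of a rational
function of $(A,V,W)$, and one witness suffices. Let $A$ be diagonal with distinct
entries in $(0,1)$. Let the first column of $V$ consist of ones, let its other
columns vanish, and put $W=\eta V$. As $\eta\to0$, the two spectra divided by
$\eta^2$ tend to those of $P^2$ and $S^2$, where $S=P^{1/2}AP^{1/2}\succ0$.

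By \eqref{eq:PQ}, $P^2-S^2=hh^\top$ for a vector $h$. Eigenvectors $e$ of $P^2$ and
$f$ of $S^2$ with a common eigenvalue would satisfy $(e^\top h)(h^\top f)=0$. One of
them would then be an eigenvector of both $P$ and $S$ with the same eigenvalue.
This contradicts $P-S\succ0$. So the model is separated for small $\eta\ne0$.

\emph{Separated solutions of $E=0$ are stable and minimal.}
For such a solution $A$ is a contraction and $X-A^\top XA=HH^\top$. Suppose that
$Ae=\alpha e$ with $e\ne0$ and $|\alpha|=1$. Then $H^\top e=0$, so $Ye=Xe$ and
$A^\top Xe=\bar\alpha Xe$. Since $A$ is a contraction, $AXe=\alpha Xe$. The
$\alpha$-eigenspace of $A$ is thus invariant under $X$, and $X=Y$ on it. This
contradicts separation, so $A$ is stable and $P=I$.

If $A_2e=\beta e$ with $|\beta|\ge1$, then $E=0$ gives $W^\top e=0$. Hence
$Ae=\beta e$ and $e=0$. So $A_2$ is stable, and its Gramian is the given $Q\succ0$.

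\emph{The map $[A\ V]\mapsto A^\top XA$ is a submersion at separated points.}
Otherwise, for some symmetric $\Lambda\ne0$, the gradient of
$\tr\Lambda A^\top XA$ is normal to $\St$. This means that $SA=XA\Lambda$ and $SV=0$
for a symmetric $S$. Then $S=SAA^\top=XA\Lambda A^\top$, and symmetry shows that $S$
commutes with $X$. It follows that $(SA)Y=SXA=X(SA)$. The spectra of $X$ and $Y$
are disjoint, so $SA=0$. Since $X$ and $A$ are invertible, $\Lambda=0$, a
contradiction.

\section{Covering the ends}\label{app:ends}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
Constants in this proof may depend on $n,m,\ell$.

(i) By \eqref{eq:inv}, $G^{-1}G'=-\mathsf o\mathsf c$. Moreover,
$\|\mathsf oP^{1/2}\|_2^2=\tr PQ$ and $\|P^{-1/2}\mathsf c\|_2^2=n$. Apply the
Fej\'er--Riesz inequality $\int_0^1|f(t)|^2dt\le\pi\|f\|_2^2$ to the entries of these
two functions. By Cauchy--Schwarz, the integral of $\|G^{-1}G'\|$ along any radius
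is at most $\pi\sqrt{n\tr PQ}$. Since $G(0)=I$ and $\tr PQ\le e^{2\ell}$,
Gronwall's inequality gives $\|G^{\pm1}\|_\infty\le\exp(\pi\sqrt n\,e^\ell)$.

(ii) We use the following covering bound \citep[Chs.~3 and~5]{YC04}. A bounded
semialgebraic set $Z\subset\R^q$ of dimension at most $d$, $d\ge1$, has finite
Hausdorff measure $\mathcal H^d(Z)$. For $\eta\le1$ it is covered by at most
\begin{equation}\label{eq:YC}
 C_q\,\mathcal H^d(Z)\,\eta^{-d}+C_Z\,\eta^{1-d}
\end{equation}
balls of radius $\eta$.

Encode a strictly proper $m\times m$ function $h$ of McMillan degree $k$ by the
coefficients of its pole polynomial $\chi$ and of $\chi h$. The codes form a
polynomial image of the minimal triples, whose fibers are the similarity classes.
They are thus a semialgebraic set of dimension $2km$ for real coefficients and
$4km$ for complex ones. Suppose that the poles lie in $|\zeta|\le\rho<1$ and that
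$h$ obeys a fixed bound on the unit circle. Then the codes are bounded, and $h$
depends Lipschitz continuously on its code in the supremum norm on
$|\zeta|\ge(1+\rho)/2$.

\emph{Poles near the circle.}
Let $f(\zeta)=G(1/\zeta)-I$, whose poles are the $\alpha_i$. Join two poles when
their hyperbolic distance is at most $1$, and call the connected classes
clusters. Then $f$ is the sum of its principal parts $f_{\mathfrak c}$ at the
clusters $\mathfrak c$, and their degrees add up to $n$.

Fix a set of centers in the disc, with $O(2^j)$ of them in the annulus
$2^{-j-1}<1-|a|\le2^{-j}$. Choose it so that every point is within hyperbolic
distance $1$ of a center, and every real point within distance $1$ of a real
center. Each cluster lies within bounded distance of a center $a$, which can be
taken real if the cluster is self-conjugate. With
$\phi_a(\zeta)=(\zeta-a)/(1-\bar a\zeta)$,
\begin{equation}\label{eq:mobius}
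 f_{\mathfrak c}=h\circ\phi_a-h(\phi_a(\infty)),
\end{equation}
where $h$ is the principal part of $f\circ\phi_a^{-1}$ at $\phi_a(\mathfrak c)$. The
poles of $h$ lie in a fixed disc $|\zeta|\le\rho_0<1$.

The function $f\prod_i\phi_{\alpha_i}$ is analytic in the disc. By (i) and the
maximum principle, $f$ is therefore uniformly bounded at hyperbolic distance at
least $\frac12$ from its poles. Cauchy's formula on the boundary of the
$\frac12$-neighborhood of $\phi_a(\mathfrak c)$ then bounds $h$ uniformly on the unit
circle. Furthermore, $\|1/\phi_a-1/\phi_a(\infty)\|_2^2=1-|a|^2$. Hence the linear
map $h\mapsto f_{\mathfrak c}$ in \eqref{eq:mobius} has norm $O(2^{-j/2})$ from the
supremum norm on $|\zeta|\ge(1+\rho_0)/2$ to $L^2$, when $a$ is in the $j$th
annulus.

Group each cluster with its conjugate. The codes for a group of total degree $k$
have real dimension $2km$, whether the group has one cluster or two. If
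$2^{-j/2}\ge\eta$, then by \eqref{eq:YC} the principal parts of the groups with
center in the $j$th annulus are covered by
\[
 O\bigl(2^j(2^{-j/2}/\eta)^{2km}\bigr)=O(2^{-j}\eta^{-2km})
\]
balls of radius $O(\eta)$; here we use $km\ge2$. Those with $2^{-j/2}<\eta$ all lie
in one such ball about zero. Multiply these counts over the at most $n$ groups.
The models having a center with $j\ge j_0$ are then covered by
$O(2^{-j_0}\eta^{-2nm})+o(\eta^{-2nm})$ balls of radius $\eta$. Fix $j_0$ so that
this is less than $\frac12\gamma\eta^{-2nm}$ for small $\eta$.

\emph{The remaining models.}
Their poles lie in a disc $|\zeta|\le\rho_1<1$. The codes of all models in
$\M_\ell$ with this property form a bounded semialgebraic set $Z$ of dimension at
most $2nm$, on which $G\in H^2$ is a Lipschitz function of the code. Exhaust
$\mathcal S$ by an increasing sequence of compact semialgebraic sets, and let
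$\mathcal K_i$ be their images in $\M$. The parts of $Z$ that encode models outside
$\mathcal K_i$ are semialgebraic and decrease to the empty set. Their
$\mathcal H^{2nm}$-measures thus tend to zero. By \eqref{eq:YC}, for a large $i$ and
all small $\eta$, these models need fewer than $\frac12\gamma\eta^{-2nm}$ balls.
Take $\mathcal K=\mathcal K_i$.
\end{proof}

\end{document}
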